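# Social Delay and Rare Mutation in the Prisoner's Dilemma: Limit Cycle and a Sharp Threshold for Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the replicator equation, cooperators in the one-shot Prisoner's Dilemma die out. Delayed information about the population (social delay) does not save them, and rare mutation keeps them only at a frequency of the order of the mutation rate. We prove that the two effects together can sustain cooperation, and we find the threshold. Let $c>a>d>b\ge0$ be the temptation, reward, punishment and sucker's payoff, let $\tau_1,\tau_2$ be the delays of cooperators and defectors, and let the total mutation rate $\varepsilon>0$ be sufficiently small. If $a+b<2d$, every solution converges to nearly full defection, whatever the delays. If $a+b>2d$, there is an exponentially stable limit cycle, provided that $\tau_2/\tau_1$ is bounded and $\tau_2$ differs from every multiple of $\tau_1/2$ by a large enough multiple of $\ln(1/\varepsilon)$. The mean fraction of cooperators on the cycle is the distance from $\tau_2/\tau_1$ to the nearest integer, up to $O(\varepsilon+\ln(1/\varepsilon)/\tau_1)$. It can therefore be close to one half however rare mutation is. In the donation game the threshold is a benefit-to-cost ratio of two. The cycle coexists with a stable state of nearly full defection. The case $a+b=2d$ is left open.

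*Keywords:* evolutionary game theory, replicator-mutator equation, delay differential equation, dominated strategy

## I. Introduction

Cooperation is common in nature and in society, although an individual usually gains by withholding it. The Prisoner's Dilemma is the simplest model of this conflict [1]. Its best-known resolutions add kinship, repetition, reputation, or spatial or group structure, and each is summarized by a threshold on the benefit-to-cost ratio [2].

Without such additions the outlook for cooperators is poor. Cooperation is strictly dominated, and the replicator equation [3] eliminates strictly dominated strategies [4]. They are also absent from the limits of its fixed points as mutation vanishes [5]. They can survive under other dynamics, which systematically favour rare or frequent strategies [6,7].

Players often act on old information, and this *social delay* has been studied extensively [8–11]. Its known effect is to destabilize an interior fixed point through a Hopf bifurcation. The Prisoner's Dilemma without mutation has no such point. A delay in reproduction acts differently: it changes growth rates and moves fixed points, and it can stabilize cooperation when defectors reproduce later than cooperators [12,13]. Mutation, for its part, produces limit cycles in games with three strategies, including the repeated Prisoner's Dilemma [14,15].

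Mittal, Mukhopadhyay and Chakraborty [16] put delay and mutation into one equation and asked whether their interplay induces cooperation. They allowed a delay for each strategy, and located Hopf bifurcations for selected payoff matrices and the delay pairs $(\tau,\tau)$, $(0,\tau)$ and $(\tau,0)$. In the Prisoner's Dilemma they found no cycle under social delay. The cycle they found under biological delay needs very unfaithful reproduction: in their example, 93% of offspring mutate.

We answer their question for social delay and rare mutation in every Prisoner's Dilemma with nonnegative payoffs and $a+b\ne2d$. Below the threshold $a+b=2d$, defection attracts every solution for all delays (Theorem 1). Above it, long nonresonant delays of bounded ratio support a stable cycle between nearly full cooperation and nearly full defection (Theorem 2). Either strategy may have the longer delay. The effect requires two different nonzero delays, and the only fixed point is always stable, so a search for Hopf bifurcations cannot detect it. To our knowledge, neither the effect nor the threshold has been reported before.

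Two ideas are borrowed. Passing to a relay equation in a logarithmic variable, and controlling the derivative of a return map, is the method of Kolesov, Mishchenko and Rozov [17]; see [18] for an equation with two delays. The description of a bistable system with long delay by competing fronts appears in [19].

Section II fixes the game and the notation. Section III introduces the delays and proves the two theorems, and Sec. IV discusses them. The appendices contain two averaging bounds, the growth of the cycle from one episode of cooperation, and the corresponding result for the Harmony game.

## II. Replicator-Mutator Equation

The row player's payoffs are

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | $a$ | $b$ |
| **Defect** | $c$ | $d$ |

with $c>a>d>b\ge0$. We use the positive differences
$$u=d-b,\qquad v=a-d,\qquad h=c-a,\qquad k=v+h,\qquad w=u+k .$$
The condition $a+b>2d$ then reads $v>u$.

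Let $x$ be the fraction of cooperators, and let $f_1,f_2$ be the fitnesses of cooperators and defectors. An offspring keeps its parent's strategy with probability $q=1-p$, and adults switch strategy at rate $\mu\ge0$. The equation of [16] is
$$\dot x=x(q-x)f_1+(1-x)(p-x)f_2+\mu(1-2x).\tag{1}$$
With $g=f_1-f_2$, $A=\mu+pf_2$ and $B=\mu+pf_1$, it becomes
$$\dot x=x(1-x)\,qg+A(1-x)^2-Bx^2.\tag{2}$$
Put
$$\varepsilon=\mu+p,\qquad m=\ln(1/\varepsilon).$$
Either kind of mutation may be absent. The symbols $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$. They, and all constants $C$, may depend on the payoffs and on auxiliary numbers fixed beforehand. They never depend on $\mu$, $q$, the delays or the solution.

Without delay, $f_1=b+(a-b)x$ and $f_2=d+(c-d)x$, so $g=-u(1-x)-hx$. For $\varepsilon>0$, the right side of (2) is positive at $0$ and negative at $1$, so there is a fixed point. Every fixed point satisfies $qx\min\{u,h\}\le A$, and is therefore $O(\varepsilon)$. The delays introduced next do not change the fixed points.

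## III. Delayed Replicator-Mutator Equation

### A. Two social delays

Write $x_{\tau_i}(t)=x(t-\tau_i)$ and $\tau=\max\{\tau_1,\tau_2\}$, where $\tau_1,\tau_2\ge0$. From now on we study (1) with
$$f_1=b+(a-b)x_{\tau_1},\qquad f_2=d+(c-d)x_{\tau_2},$$
and a continuous history $[-\tau,0]\to[0,1]$. Solutions stay in $[0,1]$. In the variable $y=\ln\frac{x}{1-x}$,
$$\dot y=qg+Ae^{-y}-Be^{y},\qquad g=-u+(u+v)x_{\tau_1}-kx_{\tau_2}.\tag{3}$$
Thus $-w\le g\le v$, and
$$g=v,\ -u,\ -h,\ -w\quad\text{at}\quad (x_{\tau_1},x_{\tau_2})=(1,0),\ (0,0),\ (1,1),\ (0,1).\tag{4}$$
Since $f_2\ge d>0$, there are constants $0<\gamma<\Gamma$ with
$$\gamma\varepsilon\le A\le\Gamma\varepsilon,\qquad 0\le B\le\Gamma\varepsilon,\qquad B\ge\gamma\varepsilon\ \text{ whenever } g\ge-\gamma.\tag{5}$$
The delays only shift integrals of $x$, so
$$\Big|\int_s^t g+\int_s^t\big[u(1-x)+hx\big]\Big|\le 2w\tau.\tag{6}$$
Cooperators thus have the lower time-averaged fitness along every solution.

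**Lemma 1.** *There is $C_0$ such that, for small $\varepsilon>0$, the set $|y|\le m+C_0$ is forward invariant and every solution enters it. The set $p\le x\le q$ is also forward invariant.*

*Proof.* At $x=0$ we have $\dot x>0$. A solution cannot remain at $1$, because then $B>0$ after time $\tau_1$, and by (2) it cannot return to $1$. So $y$ is eventually finite. For large $C_0$, (3) and (5) give $\dot y\ge\gamma/2$ when $y\le-m-C_0$. They give $\dot y\le-\gamma/2$ when $y\ge m+C_0$, as one sees by treating $g<-\gamma$ and $g\ge-\gamma$ separately. Finally, (1) gives $\dot x\ge0$ at $x=p$ and $\dot x\le0$ at $x=q$. ∎

The following heuristic explains the threshold. Mutation confines $y$ roughly to $[-m,m]$. An episode of cooperation is reproduced when it reappears in $x_{\tau_1}$. While $x_{\tau_2}\approx0$, the copy starts with an extra lag $m/v$ and ends with an extra lag $m/u$. Episodes therefore lengthen when $v>u$, until they meet their images in $x_{\tau_2}$.

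### B. Global stability analysis

**Theorem 1.** *There is $\varepsilon_0>0$, depending only on the payoffs, such that the following holds for $0<\varepsilon<\varepsilon_0$. There is exactly one fixed point $x_*$. It is $O(\varepsilon)$ and is exponentially stable for all delays. Every solution converges to $x_*$ if*

1. *$a+b<2d$, or*
2. *$\min\{\tau_1,\ \tau_2,\ |\tau_1-\tau_2|\}\le m/(2k)$.*

*Proof.* Fix $\eta>0$ so small that
$$\eta<\min\{u,h\},\qquad u':=u-(u+v+1)\eta>0,\qquad v':=v+\eta\le k(1-\eta).$$
It will be decreased further, depending only on the payoffs, and then $\varepsilon$ is taken small. Put
$$\overline y=\ln\frac{\eta}{1-\eta},\qquad \underline y=-m+\ln\frac{2\Gamma}{\eta},\qquad D=\overline y-\underline y=m+O(1).$$
By (3) and (5),
$$\dot y\le g+\eta\le v'x_{\tau_1}\ \text{ if } y\ge\underline y,\qquad\quad g+\eta\le-u'\ \text{ if } x_{\tau_1}\le\eta.\tag{7}$$
Call an interval *low* if $x\le\eta$, that is $y\le\overline y$, throughout it.

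*Step 1: a low interval of length $\tau_1$ forces convergence.* After such an interval, (7) prevents $y$ from ever crossing $\overline y$. On $[0,\eta]^3$, the right side of (2) has derivative $-u+O(\eta+\varepsilon)$ in $x$ and $O(\eta+\varepsilon)$ in each delayed argument, with constants independent of $\eta$. For any fixed point $x_*$, the function $V=|x-x_*|$ therefore eventually satisfies
$$D^+V(t)\le-\tfrac u2V(t)+\tfrac u4\max_{[t-\tau,t]}V .$$
By Halanay's inequality [20], a function satisfying this from time $t_0$ on is at most $e^{-\nu(t-t_0)}\max_{[t_0-\tau,t_0]}V$, for some $\nu>0$. This proves convergence, and also the uniqueness and stability of $x_*$.

In the remaining steps we consider only times so late that $|y|\le m+C_0$.

*Step 2: if $v<u$, long low intervals grow.* Choose $\lambda\in(2/u,2/v)$, and take $\eta$ so small that $u'>v'$ and $\lambda u'>2$. Let $[s,s+\ell]$ be low, with $\ell\ge\lambda m$. By (7),
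$$y(s+\tau_1+t)\le\max\{\underline y,\ m+C_0-u't\}\qquad(0\le t\le\ell).$$
The bound equals $\underline y$ at $t=\ell$, and afterwards $y$ needs time at least $D/v'$ to reach $\overline y$. Hence there is a new low interval of length at least
$$\ell+m/v'-m/u'-O(1)\ge\ell+1 .$$
Iteration gives a low interval of length $\tau_1$.

*Step 3: every solution has a low interval of length $\lambda m$.* Suppose not. Take times $T_0<T$ with $y\ge\overline y$ at both, where $T$ is arbitrarily large. Let $n$ be the number of components of $\{y<\overline y\}$ in $[T_0,T]$ on which $y$ reaches $\underline y$. If $(s,t)$ is one of them, let $r$ be its last time with $y=\underline y$. Integrating (7) over $[r,t]$ gives
$$t-r\ \ge\ \int_r^t x_{\tau_1}\ \ge\ D/v'.\tag{8}$$
Since $g\ge-w$ and $t-s\le\lambda m$,
$$\int_s^r(\dot y-g)\le-D+w(\lambda m-D/v')=:\Theta .$$
Outside the intervals $[s,r]$ we have $\dot y\le g+\eta$. Let $I=\int_{T_0}^T[u(1-x)+hx]$. Since $y$ is bounded, (6) yields
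$$I\le\eta(T-T_0)+n\Theta+\text{const},$$
where "const" does not depend on $T$.

We also have $I\ge\min\{u,h\}(T-T_0)$. Moreover, (8) gives $\int x\ge nD/v'-\tau_1$ and $\int(1-x)\ge(1-\eta)nD/v'$. Hence $I\ge(u+h)(1-\eta)nD/v'-\text{const}$. Combining the three bounds,
$$I\le\left[\frac{\eta}{\min\{u,h\}}+\frac{v'\max\{\Theta,0\}}{(u+h)(1-\eta)D}\right]I+\text{const}.$$
As $\varepsilon\to0$ and then $\eta\to0$,
$$v'\Theta/D\to w(\lambda v-1)-v<w-v=u+h .$$
So the bracket can be made less than $1$. Then $I$ is bounded as $T\to\infty$, a contradiction. Steps 1–3 prove case 1.

*Step 4: case 2.* By (6) and (7), $y\le\underline y$ at arbitrarily late times, since otherwise $y\to-\infty$. For small $\varepsilon$ we have $D>m/2$.

If $\tau_1\le m/(2k)$, any such time begins a low interval of length $D/v'>\tau_1$.

If $|\tau_1-\tau_2|\le m/(2k)$, write $g=-u(1-x_{\tau_1})-hx_{\tau_1}+k(x_{\tau_1}-x_{\tau_2})$. Over any interval, $\int(g+\eta)\le k|\tau_1-\tau_2|<D$. So $y$ never climbs from $\underline y$ to $\overline y$.

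If $\tau_2\le m/(2k)$, put $\hat x=\max\{x-\eta,0\}$. The choice of $\eta$ gives $g+\eta\le k(\hat x_{\tau_1}-\hat x_{\tau_2})$. After a visit to $\{y\le\underline y\}$, list the components of $\{y>\underline y\}$ on which $y$ exceeds $\overline y$. Let $r_i$ be the start of the $i$th, and $t_i$ its last time with $y=\overline y$. Then
$$D\le k\int_{r_i}^{t_i}(\hat x_{\tau_1}-\hat x)+k\tau_2 .$$
Between these intervals $\hat x=0$. Summing over $i\le n$ gives
$$n(D-k\tau_2)\le k\int_{r_1}^{t_n}(\hat x_{\tau_1}-\hat x)\le k\tau_1 .$$
So the list is finite, and eventually $x\le\eta$.

In each situation Step 1 applies. ∎

Case 2 contains the three delay pairs examined in [16], for every $\tau$. It also shows that cooperation needs delays at least of order $\ln(1/\varepsilon)$.

### C. Limit cycle and cooperation

**Theorem 2.** *Suppose $a+b>2d$, and fix an integer $J\ge1$. There are $K,\varepsilon_1>0$, depending only on $J$ and the payoffs, with the following property. If $0<\varepsilon<\varepsilon_1$ and*
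$$\tau_2\le J\tau_1,\qquad |\tau_2-i\tau_1/2|\ge Km\quad(i=0,1,2,\dots),\tag{9}$$
*then there is an orbitally exponentially stable periodic solution of period $\tau_1+O(m)$. On it, $\min x$ and $1-\max x$ are $O(\varepsilon)$, and the mean of $x$ is*
$$\bar x=\operatorname{dist}(\tau_2/\tau_1,\mathbb Z)+O(m/\tau_1+\varepsilon).\tag{10}$$
*The cycle attracts the solution with history $y(t)=u\min\{-t,\ t+3m/v\}$, in which cooperators form the majority during only one interval, of length $3m/v$.*

We prove existence, stability and (10) here. The last assertion is proved in Appendix B.

#### 1. The ideal cycle

Write $\tau_2=j\tau_1+\sigma$, where $j$ is the integer nearest to $\tau_2/\tau_1$. Then $0\le j\le J$ and $Km\le|\sigma|\le\tau_1/2-Km$. Put $\theta=(v-u)/(vk)$, so that
$$0<\theta<1/v,\qquad u(1/v-\theta)+w\theta=1.\tag{11}$$
Define a period $P$ and a pulse length $L$ as follows.

- **Case I** ($\sigma>0$): $P=\tau_1+m/v$ and $L=\tau_2-jP+\theta m$.
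- **Case II** ($\sigma<0$, so $j\ge1$): $P=\tau_1+m/u$ and $L=jP-\tau_2-m/v$.

In both cases $L=|\sigma|+O(m)$, with a constant independent of $K$. Fix $K$ so large that $L$, $P-2L$, $\tau_1$ and $\tau_2$ all exceed $(J+10+w/k)\,m/u$.

Let $S_n=nP$ and $T_n=nP+L$. Suppose that $x$ were $1$ on the intervals $[S_n,T_n]$ and $0$ elsewhere. By (4), $g$ would switch as follows.

| Case | Switching time | Measured from $S_n$ | New value of $g$ |
|---|---|---|---|
| I | $S_{n-1}+\tau_1$ | $-m/v$ | $v$ |
| I | $T_{n-1}+\tau_1$ | $L-m/v$ | $-u$ |
| I | $S_{n-j}+\tau_2$ | $L-\theta m$ | $-w$ |
| I | $T_{n-j}+\tau_2$ | $2L-\theta m$ | $-u$ |
| II | $S_{n-1}+\tau_1$ | $-m/u$ | $-h$ |
| II | $T_{n-j}+\tau_2$ | $-m/v$ | $v$ |
| II | $T_{n-1}+\tau_1$ | $L-m/u$ | $-u$ |
| II | $S_{n+1-j}+\tau_2$ | $P-L-m/v$ | $-w$ |

The *ideal profile* moves at these rates and stops at $\pm m$. In each period it rises from $-m$ to $m$, rests, falls to $-m$, and rests again. It vanishes exactly at the $S_n$ and $T_n$; in Case I this is (11). The assumption $v>u$ enters through $\theta>0$ in Case I, and through the order of the first two switches in Case II.

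Put
$$\delta=\tfrac1{20}\min\{\theta,\ 1/v-\theta,\ 1/u-1/v\},\qquad \beta=u\delta/4 .$$
The ideal zeros and switching times are at least $20\delta m$ apart from one another, and $w\delta<1/20$ by (11).

#### 2. Solutions near the ideal cycle

Let $[\,\cdot\,]_m$ denote truncation to $[-m,m]$.

**Lemma 2.** *Let $\rho\in\{v,-u,-h,-w\}$. On an interval starting at $s$, suppose that $|y|\le m+C_0$ and that $\int_r^t|g-\rho|\le C(1+(t-r)/m)$ for all $r\le t$. Then, on that interval and uniformly in its length,*
$$y(t)=\big[y(s)+\rho(t-s)\big]_m+O(1).$$

*Proof.* Let $\rho<0$. By (3), $(e^y)'\le qg\,e^y+\Gamma\varepsilon$. Also $q\int_r^tg\le C+\rho'(t-r)$, where $\rho'=\rho+O(1/m)$. Hence
$$e^{y(t)}\le C\big(e^{y(s)+\rho'(t-s)}+\varepsilon\big).\tag{12}$$
For $t-s\ge3m/|\rho|$ the right side is $O(\varepsilon)$, and the claim follows from $y\ge-m-C_0$.

For smaller $t-s$ we may replace $\rho'$ by $\rho$, which gives the upper bound. For these times (12) also gives $\int_s^tBe^y=O(1)$, so $y(t)\ge y(s)+\rho(t-s)-O(1)$. Together with $y\ge-m-C_0$, this is the lower bound.

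For $\rho>0$, apply the same argument to $-y$. ∎

Call $y$ a *pulse train* if it is positive on intervals $(s_n,t_n)$, negative outside their closures, and
$$|y(t)|\ge\tfrac u2\min\{r(t),\ \delta m/2\},\tag{13}$$
where $r(t)$ is the distance from $t$ to the nearest zero. Then $x$ differs from the indicator of the pulses by at most $e^{-ur/2}+\varepsilon^\beta$. The *switching times* are the zeros shifted by $\tau_1$ or $\tau_2$. Between consecutive switching times, Lemma 2 applies with the value $\rho$ given by (4). At distance at least $\delta m$ from them, $g=\rho+o(1)$.

Let $\mathcal K$ be the set of $\phi\in C[-\tau,0]$, regarded as histories of $y$, such that:

- $\phi(0)=0$;
- $\phi(t)-ut/2$ is nondecreasing within $\delta m$ of each $S_n$, and $\phi(t)+ut/2$ is nonincreasing within $\delta m$ of each $T_n$;
- at distance at least $\delta m$ from all $S_n$ and $T_n$, $\phi$ has the sign of the ideal profile and $|\phi|\ge\beta m$.

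This set is closed and convex, and it contains the ideal profile. The endpoint $-\tau$ is at least $20\delta m$ from every ideal zero, because $0$ is that far from every ideal switching time. So each $\phi\in\mathcal K$ is a pulse train whose zeros lie within $\delta m$ of the ideal ones.

**Lemma 3.** *Fix an integer $N$. For small $\varepsilon$, every solution with history in $\mathcal K$ has the following properties on $[0,(N+2)P]$.*

*(a) It is a pulse train whose zeros $s_n,t_n$ lie within $2\delta m$ of $S_n,T_n$. Up to $O(1)$, its positive zeros satisfy*
$$\begin{aligned}
\text{I:}\quad& s_n=s_{n-1}+P, && t_n=\tfrac uw(t_{n-1}+\tau_1)+\tfrac kw(s_{n-j}+\tau_2)+\tfrac mw,\\
\text{II:}\quad& t_n=t_{n-1}+P, && s_n=t_{n-j}+\tau_2+\tfrac mv .
\end{aligned}\tag{14}$$

*(b) $y=Y+O(1)$, where $Y(0)=0$, and $Y$ moves at the rates (4) between the actual switching times and stops at $\pm m$.*

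*(c) Within $2\delta m$ of each zero, $|y|\le m/2$, and $\dot y$ equals the slope of the ideal profile at the corresponding zero, up to $o(1)$.*

*Proof.* As long as the zeros are within $2\delta m$ of the ideal ones, the zeros and switching times occur in the ideal order and are at least $16\delta m$ apart. Apply Lemma 2 between successive switching times. There are boundedly many of these, so (b) follows.

The function $Y$ rests at $\pm m$ between its zeros. A rise therefore reaches zero $m/v$ after it starts, and in Case II a fall reaches zero $m/u$ after it starts. In Case I, $Y$ falls from $m$ at speed $u$ from time $t_{n-1}+\tau_1$, and at speed $w$ from time $s_{n-j}+\tau_2$. So the zeros of $Y$ are the right sides of (14).

The ideal zeros satisfy (14) exactly, and $u/w+k/w=1$. The displacement of each new zero of $Y$ from its ideal position is therefore a convex combination of earlier displacements.

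Within $3\delta m$ of a zero of $Y$, we are far from the switching times and $|y|\le m/2$. Hence $\dot y=\dot Y+o(1)$ there, and $y$ has exactly one zero there, at distance $O(1)$ from that of $Y$. Elsewhere $y$ has the sign of $Y$ and $|y|\ge3u\delta m-O(1)$. This proves (13), (14) and (c). It also bounds all displacements by $\delta m+O(1)<2\delta m$.

The argument proceeds by steps in time, so it is not circular. If the description holds up to time $T$, then (13) holds up to $T-\delta m$ with the zeros already found. This controls $g$ up to $T-\delta m+\min\{\tau_1,\tau_2\}\ge T+m/u$. ∎

Call the $s_n$ in Case I, and the $t_n$ in Case II, the *leading* zeros. Let $y_t\in C[-\tau,0]$ denote the segment of $y$ ending at $t$, and define $\mathcal R(\phi)=y_{s_N}$.

We use two standard facts about smooth delay equations [21]. First, $(t,\phi)\mapsto y_t$ is $C^1$ for $t>\tau$, and its derivative in $\phi$ solves the variational equation. So when $s_N>\tau$, the map $\mathcal R$ is $C^1$ near $\mathcal K$ in the hyperplane $\phi(0)=0$. Second, a periodic orbit is orbitally exponentially stable if the derivative of a transversal return map has spectral radius less than one.

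**Lemma 4.** *If $N$ is large and then $\varepsilon$ is small, every $\phi\in\mathcal K$ satisfies $y_{s_N},y_{s_{N+1}}\in\mathcal K$ and $\|D\mathcal R(\phi)\|\le\frac12$ in the supremum norm.*

*Proof. Invariance.* In Case I, (14) shows that $s_n$ has displacement $O(1)$ for $n\ge0$. For $n\ge J$, the displacement of $t_n$ is then at most $2\delta m(u/w)^{n-J}+O(1)$. In Case II, all zeros of index $n\ge J$ have the displacement of $t_{-1}$, up to $O(1)$.

The zeros in $[s_N-\tau,s_N]$ have index at least $N-J-1$. For large $N$, their positions relative to $s_N$ are thus within $\delta m/4$ of the ideal ones. Lemma 3(c) and (13) give $y_{s_N}\in\mathcal K$. The same holds for $N+1$.

*The variational equation.* Put $\omega=x(1-x)$. Linearizing (3) gives
$$\dot\xi=-\Lambda\xi+\sum_{i=1}^2F_i\,\omega(t-\tau_i)\,\xi(t-\tau_i),\qquad \Lambda=Ae^{-y}+Be^y,\tag{15}$$
where $F_1=(a-b)(q-pe^y)$ and $F_2=-(c-d)(q-pe^{-y})$. Since $p\le x\le q$ for $t\ge0$, we have $|F_1|\le\Phi_1:=u+v$ and $|F_2|\le\Phi_2:=k$.

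By (5) and Lemma 3(b), $\Lambda$ exceeds a positive constant whenever $|Y|=m$ and $t$ is at least $\delta m$ from the switching times. The other times have total length $O(m)$. Consequently $\int_s^t\exp(-\int_r^t\Lambda)\,dr=O(m)$.

For each zero $z$, let $W_z=[z-\delta m,z+\delta m]$ and $\alpha(z)=\sup_{W_z}|\xi|$. By (13), $\int_{W_z}\omega$ is bounded independently of $N$, and $\omega\le\varepsilon^\beta$ outside these windows. Since $m\varepsilon^\beta\to0$, variation of constants gives
$$\Big|\xi(t)-e^{-\int_s^t\Lambda}\,\xi(s)\Big|\le\sum\Phi_i\,\alpha(z)\int_{W_z}\omega\ +\ o(1)\sup_{[s-\tau,t]}|\xi| .\tag{16}$$
The sum runs over the pairs $(z,i)$ for which $W_z+\tau_i$ meets $[s,t]$.

Let the initial perturbation have norm $1$, and let $M=\sup_{[-\tau,\,s_N+\delta m]}|\xi|$. Taking $s=0$ in (16) gives
$$\alpha(z)\le1+C\sum_{z'<z}\alpha(z')+o(1)M.$$
Induction over the zeros, and one more use of (16), give $M=O(1)$. Once $\varepsilon$ is small, each $\alpha(z)$ is then bounded by a constant that depends on the index of $z$ but not on $N$.

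*Removal of the time shift.* Let $z_0$ be the leading zero of index $J+2$, and put
$$\zeta=\xi-\frac{\xi(z_0)}{\dot y(z_0)}\,\dot y .$$
The function $\dot y$ is bounded for $t\ge0$ and solves (15) for $t\ge\tau$. So $\zeta$ obeys the same bounds as $\xi$, and it satisfies (16) for $s\ge\tau$. From now on $\alpha$ refers to $\zeta$.

No shifted window meets $W_{z_0}$, and $\int_{W_{z_0}}\Lambda=o(1)$ by Lemma 3(c). Since $\zeta(z_0)=0$, (16) gives $\alpha(z_0)=o(1)$.

*Contraction.* For a later zero $z$, apply (16) with $t\in W_z$. Take $s$ to be $8\delta m$ before $Y$ leaves the preceding resting level. The exponential factor is then $o(1)$, and the sum contains only the zeros that determine $z$ in (14).

For leading zeros, induction gives $\alpha(z)=o(1)$. In Case II it follows that $\alpha(s_n)=o(1)$ for $n\ge2J+2$. In Case I, Lemma 3(c) and $\int_{\mathbb R}e^y(1+e^y)^{-2}dy=1$ give $\int_{W_{t_{n-1}}}\omega\le1/w+o(1)$. For $n\ge2J+2$ we obtain
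$$\alpha(t_n)\le\vartheta\,\alpha(t_{n-1})+o(1),\qquad \vartheta=\frac{u+v}{w}<1 .$$
In both cases, the zeros of index $n\ge2J+2$ satisfy $\alpha\le C'\vartheta^n+o(1)$, with $C'$ independent of $N$.

For $t\in[s_N-\tau,s_N]$, apply (16) from the last zero before $t$. The sum has at most four terms, all of index at least $N-2J-3$. So $\|\zeta_{s_N}\|\le C''\vartheta^N+o(1)$, with $C''$ independent of $N$. Finally,
$$D\mathcal R(\phi)\,\xi_0=\xi_{s_N}-\frac{\xi(s_N)}{\dot y(s_N)}\,\dot y_{s_N}=\zeta_{s_N}-\frac{\zeta(s_N)}{\dot y(s_N)}\,\dot y_{s_N}.$$
Here $\dot y(s_N)=v+o(1)$ and $|\dot y|\le w+2\Gamma e^{C_0}$. The norm is therefore at most $\frac12$ for large $N$ and small $\varepsilon$. ∎

#### 3. The periodic solution

By Lemma 4 and convexity, $\mathcal R$ is a contraction of $\mathcal K$. Its unique fixed point $\phi_*$ generates an orbitally exponentially stable periodic solution. For this solution, $y_{s_1}=y_{s_{N+1}}$ lies in $\mathcal K$ and is also fixed by $\mathcal R$. Hence $y_{s_1}=\phi_*$, and there is one pulse per period.

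Now (14) shows that the period is $P+O(1)$ and the pulse length is $L+O(1)$. Lemma 3(b) gives the extreme values of $x$. It also shows that the integral of $x$ over a period is $L+O(1+\varepsilon P)$. Since $L=|\sigma|+O(m)$ and $P=\tau_1+O(m)$, formula (10) follows. ∎

## IV. Discussion and Conclusion

With social delay and sufficiently rare mutation, suitable delays sustain cooperation if
$$\text{reward}+\text{sucker's payoff}>2\times\text{punishment},$$
and no delays do so if the inequality is strictly reversed. The temptation $c$ does not enter. The inequality says that cooperation is risk dominant in the Stag Hunt obtained by replacing $c$ with $d$. This is the game in effect while the defectors' information shows no cooperators.

The classical payoffs $(a,b,c,d)=(3,0,5,1)$ satisfy the condition. In the donation game, with a baseline added to make the payoffs nonnegative, it says that the benefit exceeds twice the cost. A linear public goods game with group size $n$ and multiplication factor $1<r<n$ has the expected payoffs of a donation game with benefit $r(n-1)/n$ and cost $1-r/n$. Its threshold is $r=2n/(n+1)$, which is below two for every group size.

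The delays need no fine tuning. For fixed $\varepsilon<\varepsilon_1$, the pairs satisfying (9) fill a fraction of the square $[0,T]^2$ that tends to $1-1/(2J)$ as $T\to\infty$. Since $J$ is arbitrary, this fraction can be brought close to one by making mutation rare enough. Any level of cooperation in $(0,\frac12)$ can be approximated with delays of order $\ln(1/\varepsilon)$, and Theorem 1 shows that this order is necessary. Appendix A shows that mutation is also necessary, and that no constant larger than $\frac12$ works for all games above the threshold.

The mechanism amplifies and maintains cooperation, but it needs an initial episode, because defection remains locally stable. We have not decided the case $a+b=2d$, the delays covered by neither theorem, or whether a particular game allows a mean above $\frac12$. Biological delay and finite populations also remain to be treated.

## Appendix A: Case of No Mutation and a Bound on Cooperation

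If $\varepsilon=0$ and $0<x(0)<1$, then $\dot y=g$. By (6), $x\to0$ exponentially, for all delays.

Now let $\varepsilon>0$ be small. Equations (3) and (5) give $\frac{d}{dt}\ln(1+e^y)\le qxg+\Gamma\varepsilon$. Also
$$xg\le vx-kx\,x_{\tau_2}\le vx-k(x+x_{\tau_2}-1).$$
Averaging over time shows that, for all delays and every solution,
$$\limsup_{T\to\infty}\frac1T\int_0^Tx\ \le\ \frac{c-d}{2c-a-d}+O(\varepsilon).$$
The fraction tends to $\frac12$ as $c\to\infty$ with $a,b,d$ fixed.

## Appendix B: A Single Episode of Cooperation

The history in Theorem 2 is a pulse train with the single pulse $[s_0,t_0]=[-3m/v,0]$. Put $\Delta=m/u-m/v$. Let $\varrho=u/w$ in Case I and $\varrho=0$ in Case II.

We show by induction that the solution remains a pulse train, that consecutive leading zeros differ by $P+O(1)$, and that the lengths $L_n=t_n-s_n$ satisfy
$$L_n=\min\{L_{n-1}+\Delta,\ \ L+\varrho(L_{n-1}-L)\}+O(1),\tag{17}$$
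with constants independent of $n$.

Relation (17) keeps the lengths between $3m/v$ and $L+O(1)$. Once the leading zeros are aligned, each recent pulse therefore lies in its ideal counterpart, up to $O(1)$. By the table in Sec. III C, only two delayed pulses can affect pulse $n$:
$$E_1=[s_{n-1},t_{n-1}]+\tau_1,\qquad E_2=[s_{n-j},t_{n-j}]+\tau_2 .$$
Moreover, $y=-m+O(1)$ when $E_1$ begins. We apply Lemma 2 and omit the $O(1)$ errors.

In Case I, $y$ rises to $m$, and $s_n=s_{n-1}+P$. Measured from $s_n$, it falls at speed $u$ from time $L_{n-1}-m/v$, and at speed $w$ from time $L-\theta m$, until it reaches $-m$. Solving for the zero and using (11) gives (17).

In Case II, measure time from $t_{n-1}+P$. Then
$$E_1=[-L_{n-1}-m/u,\ -m/u],\qquad E_2=[-L-L_{n-j}-m/v,\ -L-m/v].$$
The pulse $E_2$ begins first, because $L_{n-1}\le L_{n-j}+J\Delta$ and $L>(J+2)\Delta$. So $y$ starts to rise at the later of the start of $E_1$ and the end of $E_2$. It reaches $m$, and it falls at speed $u$ when $E_1$ ends. This gives $t_n=t_{n-1}+P$ and (17).

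If $n<j$, then $E_2$ is absent and $L_n=L_{n-1}+\Delta$. This agrees with (17), by the lower bound imposed on $L$.

A rising zero is at least $m/v$ from every switching time, and a falling zero comes at least $m/w$ after $E_1$ ends. So $|\dot y|\ge u-o(1)$ within $3\delta m$ of each zero, and (13) follows as in Lemma 3. Inequality (13) has fixed constants, and each pulse starts afresh from $-m+O(1)$, so the errors do not accumulate. This completes the induction.

By (17), eventually $L_n=L+O(1)$. Then $y_{s_n}\in\mathcal K$ for large $n$, and the solution converges to the cycle. ∎

## Appendix C: The Harmony Game

Consider a Harmony game with $a>c>b>d>0$, in which defection is strictly dominated. The variables $1-x$ and $-y$ satisfy (2) and (3), with $A$ and $B$ exchanged and with
$$u=a-c,\qquad v=c-b,\qquad h=b-d .$$
The bounds (5) hold because all payoffs are positive. The interval $[p,q]$ is still invariant, and the bounds on $F_1$ and $F_2$ are unchanged. The proofs of Theorems 1 and 2 therefore apply to the fraction of defectors.

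For sufficiently rare mutation, nearly full cooperation attracts every solution, for all delays, if $a+b>2c$. If $a+b<2c$, delays satisfying (9) sustain a stable cycle on which the mean fraction of defectors is given by (10).
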